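\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{asum}{Assumption}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{frontmatter}

\title{The limit of incentive-based demand response with private forecasts and widely dispersed baselines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Demand response (DR) programs with self-reported baselines limit gaming by keeping the probability of call small. However, calls must follow the shortages of the grid, and consumers can forecast these. This paper determines what a voluntary program can then deliver. The model has one period, finitely many states, and risk-neutral consumers with smooth concave utilities, bounded responses and arbitrarily correlated private forecasts. Each baseline has a private component that is uninformative about the grid, and the limit is taken as its spread grows while rents stay bounded. For quadratic utilities, the least expected unserved energy is given by a cut formula: it is the largest amount by which the expected shortage on an event exceeds the consumers' flexibility-weighted Bayes error in predicting that event. Serving more requires rents that grow linearly with the spread. When lost load is priced high enough, a contract with two reports in energy units attains the limit in every equilibrium, with exactly truthful baselines. It uses the shape of each demand curve, but neither the prior nor the structure of the forecasts. For non-quadratic utilities and any Lipschitz system cost, a randomized version comes arbitrarily close to the limiting total cost. In large groups of quadratic consumers with a convex system cost, the slopes of demand need not be known either.
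\end{abstract}

\end{frontmatter}

\section{Introduction}

Incentive-based DR pays a consumer for using less energy than her baseline, which is what she would have used under the retail tariff. She knows this counterfactual better than the aggregator does, and she can influence its estimate. Part of the payment may therefore buy reductions that do not exist \citep{Chao2011,Dobakhshari2016,Ellman2019}. Selling the baseline in advance addresses this problem but makes voluntary enrollment harder \citep{Astier2021}.

A well-known remedy is to ask for the baseline and call consumers at random. In \citet{Vuelvas2018}, which is the starting point of this work, utilities are quadratic and the report approaches the truth as the probability of call tends to zero. In \citet{Muthirayan2017}, exact truthfulness is obtained for piecewise linear utilities with a kink at the baseline, and general concave utilities are left for future research. In \citet{Muthirayan2019}, utilities are smooth, and the optimal report under the proposed program is shown to equate expected marginal utility with the retail price. In \citet{Satchidanandan2022}, an efficient mechanism of Vickrey--Clarke--Groves type is built for loads whose types are redrawn every day.

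Random calling treats the probability of call as a design parameter. But the aggregator must also meet the requirement of the system operator (SO), so the probability that matters is the one each consumer computes from her own forecast of the grid. The same difficulty is known in redispatch markets as inc-dec gaming \citep{Holmberg2024}. \citet{Ehrhart2026} find that it survives uncertainty about congestion and seven variations of their market model. What an operator should tell consumers is studied, in a different model, by \citet{Aid2023}. These works do not determine which requirements can be met by \emph{some} voluntary program when consumers hold different private forecasts.

That question is answered here for the model of Section~\ref{sec:setting}, in the regime where rents stay bounded as the spread of the private baselines grows. The contributions are the following.
\begin{itemize}
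\item A lower limit on expected total cost is proved for all programs with bounded responses and any Lipschitz system cost, including network costs (Theorem~\ref{thm:lower}).
\item For known demand shapes, a contract is given that has exactly truthful baselines and does not depend on the prior or the signals. All its equilibria attain the limit when utilities are quadratic and the system cost is convex. Otherwise they can be brought arbitrarily close to it (Theorems~\ref{thm:reports} and~\ref{thm:contract}).
\item For quadratic utilities, the limiting unserved energy is found explicitly (Theorem~\ref{thm:cut}). The capacity of DR on an event equals the weighted error that consumers make in predicting it. With enough flexibility, a shortage can be served even when every consumer foresees it. The only remaining obstacle is a shortage that is expected on the basis of common knowledge.
\item For nonatomic groups of quadratic consumers and a convex system cost, the limit is approached without knowing or asking for any marginal utility (Theorem~\ref{thm:groups}).
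\end{itemize}

Several classical ideas are used. The lower limit rests on the envelope theorem \citep{Milgrom2002}, which turns the first-order condition of \citet{Muthirayan2019} into an approximate constraint on every program. The payment adapts the team incentives of \citet{Radner1962} and \citet{Groves1973} to a dual problem, in which consumers report multipliers. The cut formula is of the kind known for reduced-form auctions \citep{Border1991,Che2013}, and the role of common knowledge parallels that in \citet{Samet1998}.

Sections~\ref{sec:setting} and~\ref{sec:problem} give the model, the problem and the lower limit. Sections~\ref{sec:contract} and~\ref{sec:choices} define and solve the contract. Section~\ref{sec:cut} treats reliability, and Section~\ref{sec:groups} treats unknown marginal utilities. An example, a discussion and conclusions follow. The theorems are proved in the appendices.

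\section{Setting}\label{sec:setting}

There are $I$ risk-neutral consumers. The retail price is $p>0$, and $p_2\ge p$ is the largest marginal incentive that a program may apply. Write
\[
\theta=\frac{p}{p+p_2}.
\]
Consumer $i$ has baseline $b_i$ and consumes $q_i\ge0$. Her \emph{net reduction} is $x_i=b_i-q_i$, which may be negative. Her utility minus $pq_i$ equals $-\varphi_i(x_i)$, up to a term that depends only on $b_i$. Thus the baseline shifts a demand curve whose shape is described by the \emph{discomfort} $\varphi_i$.

\begin{asum}\label{as:utility}
The function $\varphi_i$ is convex with Lipschitz derivative, $\varphi_i(0)=\varphi_i'(0)=0$, and $\varphi_i'\ge-p$. There are $\iota_i,\kappa_i,\gamma_i>0$ such that $\varphi_i'(-\iota_i)=-p$, $\varphi_i'(\kappa_i)=p_2$, and
\[
\varphi_i'(y)-\varphi_i'(x)\ge\gamma_i(y-x)\qquad\text{for }-\iota_i\le x\le y\le\kappa_i.
\]
\end{asum}

Utility is therefore nondecreasing and saturates $\iota_i$ units above the baseline, and $\kappa_i$ is the reduction chosen at price $p+p_2$. Let $X=\prod_i[-\iota_i,\kappa_i]$.

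\begin{defn}
The \emph{quadratic model} is the case $\varphi_i'(x)=\max\{\gamma_ix,-p\}$, in which $\iota_i=p/\gamma_i$ and $\kappa_i=p_2/\gamma_i$. This is the utility of \citet{Vuelvas2018}.
\end{defn}

A state $\omega$ is drawn from a finite set $\Omega$ according to a common prior $P$ with full support. Before contracting, consumer $i$ learns $b_i$ and a signal $s_i=s_i(\omega)$. Since the state includes the signals, they may be noisy and correlated in any way. Expectation conditional on $s_i$ is denoted by $\E_i$.

\begin{asum}\label{as:baseline}
Given $\omega$, the baselines are independent, and $b_i$ has a density that depends on $\omega$ only through $s_i$. This density is unimodal, is at most $1/\sigma$, and is supported on a bounded interval in $[\kappa_i,\infty)$.
\end{asum}

The number $\sigma$ is the \emph{spread} of the baselines. For a uniform density it is the length of the support.

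\begin{asum}\label{as:cost}
In state $\omega$, net reductions $x\in X$ cause a system cost $\Phi_\omega(x)$, measured net of retail revenue. The function $\Phi_\omega$ is $D$-Lipschitz in each coordinate.
\end{asum}

The cost need not be convex and may depend on where each consumer is connected. The main example is $\Phi_\omega(x)=M(R(\omega)-\sum_ix_i)_+$, for which $D=M$. Here $R$ is the reduction required by the SO, a negative $R$ is spare capacity, and $M$ is the price of lost load. The three assumptions hold throughout.

\section{Problem statement}\label{sec:problem}

Consider first the contract of \citet{Vuelvas2018} with probability of call $p_r\le\theta$. By their Corollary~2, a called consumer reduces by $p_2/\gamma_i$, while an uncalled one consumes her inflated report. Her expected net reduction is
\begin{equation}\label{eq:zero}
p_r\frac{p_2}{\gamma_i}-(1-p_r)\frac{p_r\,p_2}{\gamma_i(1-p_r)}=0.
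\end{equation}
A small $p_r$ makes each report nearly truthful, but the many small increases cancel the few large reductions. The contract moves consumption between situations that the consumer cannot tell apart when she reports. The problem is to decide whether another design can do more, and how much such movements can achieve.

\begin{defn}\label{def:program}
A \emph{program} is any procedure in which consumers exchange messages with the aggregator, choose their consumption and are billed, together with a Bayesian equilibrium of it. The rules may be random and may depend on $\omega$ and on all distributions, but they cannot use the true baselines directly. The \emph{rent} $V_i(s_i,b_i)$ is the consumer's expected payoff minus her optimal payoff under the retail tariff. It is required that $V_i\ge0$ for every type (voluntary participation) and that $x\in X$ in equilibrium (bounded responses).
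\end{defn}

The mean rent and the expected total cost of a program are
\[
W_i=\E V_i,\qquad C=\E\Big[\Phi_\omega(x)+\sum_i\varphi_i(x_i)\Big].
\]
A possibly random allocation $x\in X$ is called \emph{balanced} if $\E_i\varphi_i'(x_i)=0$ for every consumer and signal. In the quadratic model this means $\E_ix_i=0$, as in \eqref{eq:zero}. Every program with moderate rents is nearly balanced.

\begin{prop}\label{prop:balance}
In every program, $\E\,|\E_i\varphi_i'(x_i)|\le\sqrt{2p_2W_i/\sigma}$ for each $i$.
\end{prop}

Attach a multiplier to each balance condition. For $k\in\mathbb{R}^I$ define
\begin{equation}\label{eq:psi}
\Psi_\omega(k)=\min_{x\in X}\Big\{\Phi_\omega(x)+\sum_i\varphi_i(x_i)+\sum_ik_i\varphi_i'(x_i)\Big\},
\end{equation}
and let
\begin{equation}\label{eq:cstar}
C^*=\max_{k_1(\cdot),\dots,k_I(\cdot)}\E\,\Psi_\omega\big(k_1(s_1),\dots,k_I(s_I)\big).
\end{equation}
This number does not depend on the distribution of the baselines.

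\begin{thm}\label{thm:lower}
Every balanced allocation has expected total cost at least $C^*$. Every program satisfies
\[
C\ \ge\ C^*-\sum_i\frac{D}{\gamma_i}\sqrt{\frac{2p_2W_i}{\sigma}}.
\]
\end{thm}

Both results are proved in \ref{app:lower}. They hold even if the aggregator sees every signal. The next two sections reach $C^*$ with an aggregator that sees no signal and does not know $P$.

\section{Contract based on self-reported forecasts}\label{sec:contract}

The aggregator knows the functions $\varphi_i$ and learns $\Phi_\omega$ from the SO before the call. It announces a weight $N$ and a noise level $\eta\ge0$. Put $K_i=D/\gamma_i+\eta$.

\medskip\noindent
\textbf{Stage 1)} Each consumer reports a baseline $\hat b_i\ge\kappa_i$ and a number $k_i\in[-K_i,K_i]$.

\noindent
\textbf{Stage 2)} The aggregator draws independent $z_i$, uniform on $[-\eta,\eta]$. It takes the lexicographically first minimizer $c$ in the definition of $\Psi_\omega(k+z)$, and calls consumer $i$ to consume $\hat q_i=\hat b_i-c_i$. She then chooses $q_i$.

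\begin{defn}\label{def:bill}
Let $k^{(i)}$ be $k$ with its $i$th entry replaced by zero. Consumer $i$ pays
\[
pq_i+p_2|q_i-\hat q_i|-\varphi_i(c_i)-N\big[\Psi_\omega(k+z)-\Psi_\omega(k^{(i)}+z)\big].
\]
\end{defn}

The second term is the deviation penalty of \citet{Vuelvas2018}. The third compensates the discomfort of the call, and the last rewards the consumer for maximizing the dual objective \eqref{eq:cstar}.

Both reports are in energy units. To interpret $k_i$, take the quadratic model with a smooth convex cost and $\eta=0$. Suppose that the limits of $X$ do not bind, and let $d_i=-\partial\Phi_\omega/\partial x_i$ be the marginal value of a reduction. Then $c_i=d_i/\gamma_i-k_i$, and balance means $k_i=\E_i[d_i/\gamma_i]$. So $k_i$ is the consumer's forecast of the reduction that the price $d_i$ would induce, and she is called only for her forecast error.

The parameters are chosen in one of two ways.
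\begin{itemize}
\item[(Q)] In the quadratic model with every $\Phi_\omega$ convex, take $\eta=0$ and $N>1/\theta$.
\item[(G)] In general, take any $\eta>0$ and $N>(p+p_2)/(2\eta\theta\min_i\gamma_i)$.
\end{itemize}

\section{Consumer's optimal choices}\label{sec:choices}

The two stages are solved in reverse order.

\subsection{Second stage}

Let $\delta_i=b_i-\hat b_i$. Obeying the call means a net reduction $t=c_i+\delta_i$, so the consumer minimizes $\varphi_i(x)+p_2|x-t|$ over $x$. Because $-p_2\le\varphi_i'\le p_2$ up to $\kappa_i$ and $\varphi_i'\ge p_2$ beyond it, the minimum is
\begin{equation}\label{eq:tilde}
\tilde\varphi_i(t)=\begin{cases}\varphi_i(t)&t\le\kappa_i,\\ \varphi_i(\kappa_i)+p_2(t-\kappa_i)&t>\kappa_i.\end{cases}
\end{equation}
Moreover, $\varphi_i'>-p_2$ to the right of $-\iota_i$ and $\varphi_i'<p_2$ to the left of $\kappa_i$. Hence $x=t$ is the only minimizer when $t\in[-\iota_i,\kappa_i]$. In particular, a consumer who reported her true baseline obeys the call.

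\subsection{First stage}

A consumer could understate $k_i$ to attract larger calls, and inflate $\hat b_i$ to make them painless. The weight $N$ makes every such joint deviation unprofitable.

\begin{thm}\label{thm:reports}
Choose the parameters as in (Q) or (G), and fix any strategies of the other consumers. Every type of consumer $i$ has a best response. Her best responses are exactly those in which she reports $\hat b_i=b_i$, reports a $k_i$ for which $\E_i\varphi_i'(c_i)=0$, and obeys the call.
\end{thm}

The proof is in \ref{app:reports}. It places no restriction on how likely a call is.

\subsection{Contract properties}

\begin{thm}\label{thm:contract}
Choose the parameters as in (Q) or (G). For every prior and all signals, the contract has a Bayesian equilibrium. In every equilibrium, pure or mixed:
\begin{enumerate}
\item[(a)] baselines are truthful, calls are obeyed, and the allocation is balanced;
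\item[(b)] $0\le V_i\le Np_2K_i$ for every type, whatever the spread $\sigma$;
\item[(c)] $C^*\le C\le C^*+I\eta p_2$.
\end{enumerate}
In case (Q), $C=C^*$, and all equilibria give the same allocation, namely the cheapest balanced one.
\end{thm}

The proof is in \ref{app:contract}. The equilibria are those of the game among enrolled consumers, and any positive fixed payment makes enrollment strictly optimal. By Theorems~\ref{thm:lower} and~\ref{thm:contract}, $C^*$ is exactly the infimum of the costs attainable with rents that stay bounded as $\sigma\to\infty$.

\section{Reliability limit}\label{sec:cut}

This section concerns the quadratic model with a requirement $R(\omega)$. The expected unserved energy is $U=\E(R-\sum_ix_i)_+$.

\begin{defn}
The \emph{Bayes error} of consumer $i$ on an event $A\subseteq\Omega$ is
\[
e_i(A)=\E\min\big\{p_2P(A\mid s_i),\ p\,P(A^c\mid s_i)\big\}.
\]
\end{defn}

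This is her least expected loss in guessing whether $A$ occurs, when a miss costs $p_2$ and a false alarm costs $p$. She guesses $A$ when $P(A\mid s_i)>\theta$. The same number $\theta$ is the probability of call above which the report in \citet{Vuelvas2018} jumps to its maximum.

\begin{thm}\label{thm:cut}
In the quadratic model, let
\begin{equation}\label{eq:cut}
U^*=\max_{A\subseteq\Omega}\Big\{\E[R\,\one_A]-\sum_i\frac{e_i(A)}{\gamma_i}\Big\}.
\end{equation}
\begin{enumerate}
\item[(a)] Every program satisfies $U\ge U^*-\sum_i\gamma_i^{-1}\sqrt{2p_2W_i/\sigma}$.
\item[(b)] Run the contract in case (Q) with $\Phi_\omega(x)=M(R-\sum_ix_i)_+$. In every equilibrium,
\[
U^*\le U\le U^*+\frac{p\,p_2}{2M}\sum_i\frac1{\gamma_i}.
\]
Moreover, $U=U^*$ for all $M$ above a threshold that does not depend on the distribution of the baselines.
\end{enumerate}
\end{thm}

The proof is in \ref{app:cut}. The Cauchy--Schwarz inequality turns the theorem into a dichotomy.

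\begin{cor}
In the quadratic model, suppose that $\E[R\,\one_A]\le\sum_ie_i(A)/\gamma_i$ for every event $A$. Then the requirement can be met in every state with truthful baselines and rents bounded independently of $\sigma$. Otherwise $U^*>0$, and every program that always meets the requirement pays
\[
\sum_iW_i\ \ge\ \frac{\sigma\,(U^*)^2}{2p_2\sum_i\gamma_i^{-2}}.
\]
\end{cor}

The linear order is correct when $R\le\sum_i\kappa_i$ and baselines are uniform on $[\bar b-\sigma,\bar b]$. Indeed, the bill $(p+p_2)q_i-p_2\bar b$ then gives $x_i=\kappa_i$, with a rent between $0$ and $p_2\sigma+p_2^2/(2\gamma_i)$.

Call an event \emph{public} if every consumer can always tell from her signal whether it has occurred. The minimal nonempty public events form the common knowledge partition $\mathcal K$ \citep{Aumann1976}.

\begin{cor}\label{cor:ck}
In the quadratic model, $U^*\ge\E\big[(\E[R\mid\mathcal K])_+\big]$. For fixed $P$, $R$ and signals, equality holds when all $\gamma_i$ are small enough.
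\end{cor}

\begin{proof}
All $e_i(A)$ vanish exactly when $A$ is public, and the maximum of $\E[R\,\one_A]$ over public events is the stated expression. Each of the finitely many other events has some $e_i(A)>0$, so its term in \eqref{eq:cut} is negative when the $\gamma_i$ are small.
\end{proof}

\section{Unknown marginal utilities}\label{sec:groups}

One aim of \citet{Vuelvas2018} is to work without the parameters $\gamma_i$. This is possible when each participant is too small to affect prices.

Let each $i$ now stand for a continuum of households that share the signal $s_i$. A household has quadratic utility with a private pair $(\gamma,b)$. The slopes are distributed according to a finite measure $\mu_i$ with compact support in $(0,\infty)$. Given $\gamma$, baselines have a density as in Assumption~\ref{as:baseline}. Let $x_i$ be the total reduction of the group, let $C$ include the discomfort of all households, and compute $C^*$ with $1/\gamma_i=\int\gamma^{-1}d\mu_i$. Suppose that $\Phi_\omega$ is convex and $D$-Lipschitz in each coordinate on all of $\mathbb{R}^I$.

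Define $H$ by $H(0)=0$ and $H'(t)=\min\{p_2,\max\{-p,t\}\}$, and fix $\varepsilon>0$. A household reports one real number $\hat b$. It then sees the real-time price premium $d_i$ of its group, consumes $q$, and pays
\begin{equation}\label{eq:ramp}
pq+\frac{H\big(d_i+\varepsilon(q-\hat b)\big)-H(d_i)}{\varepsilon}.
\end{equation}
In an equilibrium, $-d(\omega)\in\partial\Phi_\omega(x(\omega))$, and households optimize taking $d$ as given. When indifferent, they do not consume beyond saturation.

\begin{thm}\label{thm:groups}
In this model, let $W_i(\gamma)$ be the mean rent of the households of group $i$ with slope $\gamma$.
\begin{enumerate}
\item[(a)] Every program satisfies $C\ge C^*-D\sum_i\int\gamma^{-1}\sqrt{2p_2W_i(\gamma)/\sigma}\,d\mu_i$.
\item[(b)] The tariff \eqref{eq:ramp} has an equilibrium. In every equilibrium, rents lie in $[0,p_2D/\varepsilon]$ and
\[
C\le C^*+\frac{\varepsilon\,p\,p_2}{2}\sum_i\int\gamma^{-2}d\mu_i.
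\]
\end{enumerate}
\end{thm}

The proof is in \ref{app:groups}. Here the single report combines the baseline with the forecast, so it generally differs from $b$.

\section{Illustrative example}

Take the values of \citet{Vuelvas2018}: $p=0.26$~\$/kWh, $p_2=0.30$~\$/kWh and $\gamma_i=0.05$~\$/kWh$^2$. Then $\iota_i=5.2$~kWh and $\kappa_i=6$~kWh.

There are two consumers and five equally likely states, with $R=(-6,r,r,r,-6)$ and $r>0$. Consumer~1 learns which of $\{1,2\}$, $\{3,4\}$, $\{5\}$ has occurred. Consumer~2 learns which of $\{1\}$, $\{2,3\}$, $\{4,5\}$ has occurred. Each two-state cell split by an event $A$ contributes $5.2/5$ to the sum in \eqref{eq:cut}. The maximum is therefore attained at $\{2,3,4\}$ or at the empty event, and $U^*=(3r-10.4)_+/5$.

Table~\ref{tab:example} gives an equilibrium for $r=3$~kWh and $M=1$~\$/kWh. It can be checked from $x_i=d/\gamma_i-k_i$ and $\E_ix_i=0$, where $d$ is the marginal value of a reduction.

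\begin{table}[ht]
\centering
\begin{tabular}{lrrrrr}
\toprule
State & 1 & 2 & 3 & 4 & 5\\
\midrule
$R$ (kWh) & $-6$ & 3 & 3 & 3 & $-6$\\
$d$ (\$/kWh) & 0 & 0.45 & 0.60 & 0.45 & 0\\
$k_1$ (kWh) & 4.5 & 4.5 & 10.5 & 10.5 & 0\\
$k_2$ (kWh) & 0 & 10.5 & 10.5 & 4.5 & 4.5\\
$x_1$ (kWh) & $-4.5$ & 4.5 & 1.5 & $-1.5$ & 0\\
$x_2$ (kWh) & 0 & $-1.5$ & 1.5 & 4.5 & $-4.5$\\
\bottomrule
\end{tabular}
\caption{Equilibrium reports and net reductions.}\label{tab:example}
\end{table}

The requirement is met in every state. This includes state~3, where both consumers know in advance that there is a shortage, although neither knows that the other knows it. If the SO announces beforehand whether there will be a shortage, the event $\{2,3,4\}$ becomes public. Then $U^*$ rises from zero to $1.8$~kWh, which is the unserved energy with no program at all.

\section{Discussion}

The extra consumption of uncalled participants in \eqref{eq:zero} is not peculiar to one contract. By Proposition~\ref{prop:balance}, a program that obtains reductions without it must pay rents proportional to the spread of the baselines. The task of the designer is to place that consumption in the states where it does least harm, or where another consumer can offset it.

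Formula \eqref{eq:cut} also shows that a DR resource cannot be rated by its technical capacity alone. Refining a signal weakly lowers every $e_i(A)$, so a portfolio can lose value as its members improve their forecasts. By Corollary~\ref{cor:ck}, recruiting more quadratic consumers does not relieve congestion that is expected on public information. This resembles the ineffectiveness of anticipated policy in \citet{Sargent1975}.

The results have several restrictions. The lower bounds are informative only when rents are small compared with $p_2\sigma$. They use differentiability, so they do not conflict with the positive results for kinked utilities in \citet{Muthirayan2017}. They also use the conditional independence in Assumption~\ref{as:baseline}, without which side bets could reveal baselines \citep{Cremer1988}. The rents of the contracts are bounded but are not claimed to be minimal. Signals are exogenous, and neither load shifting between periods nor benefits of advance notice are modeled. Finally, it remains open whether $C^*$ is attainable with finitely many consumers whose demand shapes are private.

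\section{Conclusions}

For smooth utilities, bounded responses and widely dispersed private baselines, the least cost of voluntary DR with bounded rents is the least cost of a balanced allocation. When demand shapes are known, a contract that asks for a baseline and a forecast attains or approaches this cost in every equilibrium, with truthful baselines. In the quadratic model, the requirement of the SO can be met with bounded rents exactly when no event has an expected shortage above the consumers' weighted Bayes error on it. The next cases to study are programs over several periods and consumers who can buy better forecasts.

\appendix

\section{Proof of Proposition~\ref{prop:balance} and Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:balance}]
Fix $i$ and $s_i$, and omit them from the notation. Let $f$ be the density of the baseline, $L$ a Lipschitz constant of $\varphi'$, and $m(b)=\E[\varphi'(x)\mid s_i,b]\in[-p,p_2]$.

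By Assumption~\ref{as:baseline}, beliefs about the state and the other consumers do not depend on $b$. Type $b'$ can therefore copy the messages and consumption of type $b$ and obtain the same distribution of consumption and bill. Her net reduction is larger by $b'-b$, so
\[
V(b')\ge V(b)-m(b)(b'-b)-\tfrac L2(b'-b)^2.
\]
Exchanging $b$ and $b'$ and subdividing intervals shows that $V$ is $p_2$-Lipschitz. The same inequality gives $V'=-m$ almost everywhere.

Let $J$ be an interval in the support of $f$, and put $\Delta=|\int_Jm|$. The values of $V$ at the ends of $J$ differ by $\Delta$. Thus $J$ has length at least $\Delta/p_2$, and $V\ge\Delta$ at one end. Since $V$ is nonnegative and $p_2$-Lipschitz, $\int_JV\ge\Delta^2/(2p_2)$.

The sets $J_h=\{f>h\}$ are intervals, and $f=\int_0^{1/\sigma}\one_{J_h}\,dh$. By the Cauchy--Schwarz inequality,
\[
\Big|\int mf\Big|\le\int_0^{1/\sigma}\Big(2p_2\int_{J_h}V\Big)^{1/2}dh\le\Big(\frac{2p_2}{\sigma}\int Vf\Big)^{1/2}.
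\]
Averaging over $s_i$ and using concavity of the square root finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Two properties of $\Psi_\omega$ are needed here and later.

(P1) As a minimum of affine functions, $\Psi_\omega$ is concave. It is $p_2$-Lipschitz in each coordinate, and $(\varphi_i'(x_i))_i$ is a supergradient for every minimizer $x$ in \eqref{eq:psi}.

(P2) If $k_i\ge D/\gamma_i$, every minimizer has $x_i\le0$. Otherwise, replacing $x_i$ by zero would raise $\Phi_\omega$ by at most $Dx_i$ and lower the other terms by $\varphi_i(x_i)+k_i\varphi_i'(x_i)>Dx_i$. In the same way, $x_i\ge0$ if $k_i\le-D/\gamma_i$.

By (P1) and (P2), truncating $k_i$ to $[-D/\gamma_i,D/\gamma_i]$ does not decrease $\Psi_\omega$. Hence the maximum in \eqref{eq:cstar} is attained at some $k^*$ with $|k_i^*|\le D/\gamma_i$. For any random $x\in X$, definition \eqref{eq:psi} gives
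\begin{equation}\label{eq:weak}
\E\Big[\Phi_\omega(x)+\sum_i\varphi_i(x_i)\Big]\ge C^*-\sum_i\E\big[k_i^*(s_i)\,\E_i\varphi_i'(x_i)\big].
\end{equation}
The last sum vanishes for a balanced allocation. For a program, it is bounded by Proposition~\ref{prop:balance}.
\end{proof}

\section{Proof of Theorem~\ref{thm:reports}}\label{app:reports}

\begin{proof}
Fix $s_i$ and the strategies of the others. For $k_i\in\mathbb{R}$ define
\[
F(k_i)=\E_i\Psi_\omega(k+z),\qquad m(k_i)=\E_i\varphi_i'(c_i).
\]
Neither function depends on $b_i$ or $\hat b_i$. By (P1), $F$ is concave and $m$ is a supergradient of it.

\emph{Step 1: the loss from a wrong forecast.} Put $\ell=\gamma_i$ in case (Q) and $\ell=(p+p_2)/(2\eta)$ in case (G). In both cases $N/\ell>1/(\theta\gamma_i)$. We show that $m$ is $\ell$-Lipschitz.

In case (Q), let $c$ and $c'$ be the minimizers for $k_i$ and $k_i'$, with everything else fixed. Adding the two optimality inequalities given by strong convexity yields
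\[
\gamma_i(k_i-k_i')(c_i'-c_i)\ge\sum_j\gamma_j(c_j-c_j')^2.
\]
Hence $|c_i-c_i'|\le|k_i-k_i'|$, and $\varphi_i'(c_i)=\gamma_ic_i$ is $\gamma_i$-Lipschitz in $k_i$.

In case (G), fix $\omega$ and the other arguments, and write $\psi$ for $\Psi_\omega$ as a function of its $i$th argument. By (P1), $\psi'=\varphi_i'(c_i)\in[-p,p_2]$ almost everywhere. The average of $\varphi_i'(c_i)$ over $z_i$ is thus $[\psi(k_i+\eta)-\psi(k_i-\eta)]/(2\eta)$, which is $\ell$-Lipschitz.

In both cases, taking expectations proves the claim, and therefore $F'=m$. By (P2), $m(-K_i)\ge0\ge m(K_i)$. So $m$ has a zero in $[-K_i,K_i]$, and $F$ attains its global maximum $F^*$ at every zero. Evaluating $F$ at $k_i+m(k_i)/\ell$ gives
\begin{equation}\label{eq:loss}
F(k_i)\le F^*-\frac{m(k_i)^2}{2\ell}.
\end{equation}

\emph{Step 2: the gain from a wrong baseline.} Fix $k_i$, write $m=m(k_i)$, and let
\[
g(\delta)=\E_i\big[\varphi_i(c_i)-\tilde\varphi_i(c_i+\delta)\big].
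\]
By \eqref{eq:tilde} and Definition~\ref{def:bill}, the best rent available after the reports $(b_i-\delta,k_i)$ is $N[F(k_i)-F(0)]+g(\delta)$. Note that $g(0)=0$.

Let $\lambda=\varphi_i'(c_i)\in[-p,p_2]$. For $t>0$ put $u=\min\{1,\gamma_it/(p+p_2)\}$. Assumption~\ref{as:utility} gives
\begin{align*}
p+\tilde\varphi_i'(c_i-t)&\le(p+\lambda-\gamma_it)_+\le(1-u)(p+\lambda),\\
p_2-\tilde\varphi_i'(c_i+t)&\le(p_2-\lambda-\gamma_it)_+\le(1-u)(p_2-\lambda).
\end{align*}
The second inequality in each line holds because $p+\lambda$ and $p_2-\lambda$ lie in $[0,p+p_2]$. Taking expectations and using $p_2\ge p$, we obtain for both signs
\[
\frac{d}{dt}\,g(\pm t)\le(1-u)|m|-up.
\]
The right side is at most $(|m|-\theta\gamma_it)_+$, and it is negative when $m=0$. Integration gives
\begin{equation}\label{eq:gain}
g(\delta)\le\frac{m^2}{2\theta\gamma_i},\qquad\text{and}\qquad g(\delta)<0\ \text{ if }m=0,\ \delta\ne0.
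\end{equation}

\emph{Step 3: comparison.} By \eqref{eq:loss} and \eqref{eq:gain}, the rent is at most
\[
N[F^*-F(0)]-\frac{m^2}{2}\Big(\frac N\ell-\frac1{\theta\gamma_i}\Big).
\]
The value $N[F^*-F(0)]$ is thus attained exactly when $m=0$, $\delta=0$, and the second-stage choice is optimal. For $\delta=0$, the only optimal choice is to obey.
\end{proof}

\section{Proof of Theorem~\ref{thm:contract}}\label{app:contract}

\begin{proof}
Choose functions $k_i(s_i)\in[-K_i,K_i]$ that jointly maximize $\E\Psi_\omega(k+z)$. They exist by compactness. Each value $k_i(s_i)$ maximizes the corresponding $F$ on an interval that contains a global maximizer, so it is a zero of $m$. With truthful baselines and obedience, these reports form an equilibrium by Theorem~\ref{thm:reports}.

Now take any equilibrium. Theorem~\ref{thm:reports} gives (a). It also shows that $\varphi_i'(x_i)$ has mean zero conditional on $(s_i,k_i)$, so $\E[k_i\varphi_i'(x_i)]=0$. The rent is $N[F^*-F(0)]$, which lies in $[0,Np_2K_i]$ by (P1). This proves (b).

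Since $x=c$ is a minimizer for $\Psi_\omega(k+z)$,
\[
C=\E\Psi_\omega(k+z)-\sum_i\E[(k_i+z_i)\varphi_i'(x_i)]\le\E\Psi_\omega(k+z)+I\eta p_2.
\]
The report $k_i$ depends only on $s_i$, $b_i$ and private randomization. Hence $\bar k_i=\E[k_i+z_i\mid\omega]$ is a function of $s_i$. By concavity, $\E\Psi_\omega(k+z)\le\E\Psi_\omega(\bar k)\le C^*$. The inequality $C\ge C^*$ follows from balance and Theorem~\ref{thm:lower}. This proves (c).

In case (Q), $\eta=0$ and so $C=C^*$. The balance conditions are linear, and the total cost is strictly convex on $X$. A cheapest balanced allocation must therefore equal its expectation given $\omega$, and there is only one such function of $\omega$.
\end{proof}

\section{Proof of Theorem~\ref{thm:cut}}\label{app:cut}

\begin{proof}
\emph{Step 1: the lower bound.} Let $x\in X$ be any random allocation, and put $\lambda_i=\gamma_ix_i\in[-p,p_2]$. For an event $A$, let $B_i=\{P(A\mid s_i)>\theta\}$. Then
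\begin{align*}
\E[\lambda_i\one_A]&=\E[\lambda_i(\one_A-\one_{B_i})]+\E[\one_{B_i}\E_i\lambda_i]\\
&\le p_2P(A\setminus B_i)+pP(B_i\setminus A)+\E|\E_i\lambda_i|\\
&=e_i(A)+\E|\E_i\lambda_i|.
\end{align*}
Since $U\ge\E[(R-\sum_ix_i)\one_A]$, part (a) follows from Proposition~\ref{prop:balance}. The same estimate gives $U\ge U^*$ for every balanced allocation.

\emph{Step 2: a balanced allocation attains $U^*$.} Let $\mathcal P_i$ be the polytope of functions $x_i:\Omega\to[-\iota_i,\kappa_i]$ with $\E_ix_i=0$, and let $\mathcal P=\prod_i\mathcal P_i$. By the minimax theorem,
\begin{equation}\label{eq:minimax}
\min_{\mathcal P}U=\max_{w:\Omega\to[0,1]}\Big\{\E[wR]-\sum_i\max_{x_i\in\mathcal P_i}\E[wx_i]\Big\}.
\end{equation}
Fix $w$ and $i$. For each signal choose $t_0$ with
\[
P(w>t_0\mid s_i)\le\theta\le P(w\ge t_0\mid s_i).
\]
Set $\gamma_ix_i=p_2$ where $w>t_0$ and $\gamma_ix_i=-p$ where $w<t_0$. Where $w=t_0$, use a constant in $[-p,p_2]$ that makes $\E_ix_i=0$. Such a constant exists by the choice of $t_0$, because $\theta p_2=(1-\theta)p$.

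Let $A_t=\{w>t\}$. If $t\ge t_0$, then $\gamma_ix_i=p_2$ on $A_t$, so $\E_i[\gamma_ix_i\one_{A_t}]=p_2P(A_t\mid s_i)$. If $t<t_0$, then $\gamma_ix_i=-p$ outside $A_t$, so balance gives $\E_i[\gamma_ix_i\one_{A_t}]=pP(A_t^c\mid s_i)$. Hence $\E[x_i\one_{A_t}]\ge e_i(A_t)/\gamma_i$ for all $t$. Since $w=\int_0^1\one_{A_t}dt$, the expression in braces in \eqref{eq:minimax} is at most
\[
\int_0^1\Big\{\E[R\,\one_{A_t}]-\sum_i\frac{e_i(A_t)}{\gamma_i}\Big\}dt\le U^*.
\]
Together with Step~1, this gives $\min_{\mathcal P}U=U^*$.

\emph{Step 3: the contract.} By Theorem~\ref{thm:contract}, the equilibrium allocation minimizes $MU(x)+Q(x)$ over $\mathcal P$, where $Q(x)=\sum_i\E[\gamma_ix_i^2]/2$. A variable $\lambda\in[-p,p_2]$ with mean zero satisfies $\E[(p_2-\lambda)(\lambda+p)]\ge0$, that is,
\begin{equation}\label{eq:var}
\E\lambda^2\le p\,p_2.
\end{equation}
Thus $0\le Q\le\sum_ipp_2/(2\gamma_i)$ on $\mathcal P$. Comparison with a minimizer of $U$ gives the upper bound in (b).

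For the last claim we use the bound of \citet{Hoffman1952}: the distance from a point to the nonempty solution set of a finite system of linear inequalities is at most a constant times the largest violation. The function $U$ is a maximum of finitely many affine functions. So there is a constant $\rho$ such that every $x\in\mathcal P$ lies within distance $\rho(U(x)-U^*)$ of some $x'\in\mathcal P$ with $U(x')=U^*$. Let $L_Q$ be a Lipschitz constant of $Q$ on $\mathcal P$. If $M>\rho L_Q$ and $U(x)>U^*$, then $x'$ has a smaller value of $MU+Q$ than $x$. Hence $U=U^*$ in equilibrium. Neither $\rho$ nor $L_Q$ involves the baselines.
\end{proof}

\section{Proof of Theorem~\ref{thm:groups}}\label{app:groups}

\begin{proof}
(a) Each household reduces by an amount in $[-p/\gamma,p_2/\gamma]$, so the group totals lie in $X$. By the Cauchy--Schwarz inequality, the discomfort of group $i$ is at least $\gamma_ix_i^2/2$. Inequality \eqref{eq:weak} then gives $C\ge C^*-D\sum_i\E|\E_ix_i|$. Apply the proof of Proposition~\ref{prop:balance} to the households with each slope $\gamma$, divide by $\gamma$, and integrate.

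(b) Fix $d$ with $|d_i|\le D$, and write $k=\varepsilon(\hat b-b)$. The rent of a household is
\[
\E_i\Big[\frac{H(d_i)-H(d_i-k-\varepsilon x)}{\varepsilon}-\varphi(x)\Big].
\]
It is zero at $k=0$, $x=0$, and it never exceeds $p_2D/\varepsilon$. It is concave and differentiable in $k$ and the state-dependent reduction $x$. A choice is therefore optimal exactly when $\varphi'(x)=H'(d_i-k-\varepsilon x)$ in every state and $\E_i\varphi'(x)=0$. With the rule for indifference, these conditions read
\[
x=\min\Big\{\frac{p_2}{\gamma},\ \max\Big\{-\frac p\gamma,\ \frac{d_i-k}{\gamma+\varepsilon}\Big\}\Big\},\qquad\E_ix=0.
\]
A suitable $k$ exists by continuity. These are also the optimality conditions, with multiplier $k$, of
\begin{equation}\label{eq:house}
\min\Big\{\E_i\Big[\frac{\gamma+\varepsilon}{2}x^2-d_ix\Big]:\ -\frac p\gamma\le x\le\frac{p_2}\gamma,\ \E_ix=0\Big\}.
\end{equation}
Its solution $x_{i,\gamma}$ is the projection of $d_i/(\gamma+\varepsilon)$ on a convex set. Hence the group totals $x(d)$ are continuous in $d$. The correspondence $d\mapsto\prod_\omega\big(-\partial\Phi_\omega(x(d)(\omega))\big)$ maps $[-D,D]^{I\times\Omega}$ into itself, has nonempty convex values, and has a closed graph. By Kakutani's theorem it has a fixed point, which is an equilibrium.

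Let $x^*$ be the cheapest balanced allocation of the group totals. Its cost is $C^*$ by Theorem~\ref{thm:contract}. Divide it among households as $x^*_{i,\gamma}=\gamma_ix_i^*/\gamma$. These shares are feasible in \eqref{eq:house}, add up to $x_i^*$, and have total discomfort $\gamma_i(x_i^*)^2/2$. In any equilibrium, compare $x_{i,\gamma}$ with $x^*_{i,\gamma}$ in \eqref{eq:house}, integrate over households, and add the subgradient inequality $\Phi_\omega(x)+d\cdot x\le\Phi_\omega(x^*)+d\cdot x^*$. In expectation the price terms cancel, leaving
\[
C+\frac\varepsilon2\sum_i\int\E x_{i,\gamma}^2\,d\mu_i\ \le\ C^*+\frac\varepsilon2\sum_i\int\E(x^*_{i,\gamma})^2\,d\mu_i.
\]
By \eqref{eq:var}, $\E(x^*_{i,\gamma})^2\le pp_2/\gamma^2$, which proves the bound.
\end{proof}

\begin{thebibliography}{99}

\bibitem[A\"id et~al.(2023)]{Aid2023}
A\"id, R., Kowli, A., Kulkarni, A.A., 2023. Signalling for electricity demand response: When is truth telling optimal? arXiv:2302.12770.

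\bibitem[Astier and L\'eautier(2021)]{Astier2021}
Astier, N., L\'eautier, T.-O., 2021. Demand response: Smart market designs for smart consumers. The Energy Journal 42(3).

\bibitem[Aumann(1976)]{Aumann1976}
Aumann, R.J., 1976. Agreeing to disagree. Annals of Statistics 4, 1236--1239.

\bibitem[Border(1991)]{Border1991}
Border, K.C., 1991. Implementation of reduced form auctions: A geometric approach. Econometrica 59, 1175--1187.

\bibitem[Chao(2011)]{Chao2011}
Chao, H., 2011. Demand response in wholesale electricity markets: The choice of customer baseline. Journal of Regulatory Economics 39, 68--88.

\bibitem[Che et~al.(2013)]{Che2013}
Che, Y.-K., Kim, J., Mierendorff, K., 2013. Generalized reduced-form auctions: A network-flow approach. Econometrica 81, 2487--2520.

\bibitem[Cr\'emer and McLean(1988)]{Cremer1988}
Cr\'emer, J., McLean, R.P., 1988. Full extraction of the surplus in Bayesian and dominant strategy auctions. Econometrica 56, 1247--1257.

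\bibitem[Dobakhshari and Gupta(2016)]{Dobakhshari2016}
Dobakhshari, D.G., Gupta, V., 2016. A contract design approach for phantom demand response. arXiv:1611.09788.

\bibitem[Ehrhart et~al.(2026)]{Ehrhart2026}
Ehrhart, K.-M., Eicke, A., Hirth, L., Ocker, F., Ott, M., Schlecht, I., Wang, R., 2026. Congestion management games in electricity markets. The Energy Journal 47(1), 77--108.

\bibitem[Ellman and Xiao(2019)]{Ellman2019}
Ellman, D., Xiao, Y., 2019. Model predictive control-based battery scheduling and incentives to manipulate demand response baselines. arXiv:1909.12349.

\bibitem[Groves(1973)]{Groves1973}
Groves, T., 1973. Incentives in teams. Econometrica 41, 617--631.

\bibitem[Hoffman(1952)]{Hoffman1952}
Hoffman, A.J., 1952. On approximate solutions of systems of linear inequalities. Journal of Research of the National Bureau of Standards 49, 263--265.

\bibitem[Holmberg(2024)]{Holmberg2024}
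Holmberg, P., 2024. The inc-dec game and how to mitigate it. IFN Working Paper 1512.

\bibitem[Milgrom and Segal(2002)]{Milgrom2002}
Milgrom, P., Segal, I., 2002. Envelope theorems for arbitrary choice sets. Econometrica 70, 583--601.

\bibitem[Muthirayan et~al.(2017)]{Muthirayan2017}
Muthirayan, D., Kalathil, D., Poolla, K., Varaiya, P., 2017. Mechanism design for demand response programs. arXiv:1712.07742.

\bibitem[Muthirayan et~al.(2019)]{Muthirayan2019}
Muthirayan, D., Baeyens, E., Chakraborty, P., Poolla, K., Khargonekar, P.P., 2019. A minimal incentive-based demand response program with self reported baseline mechanism. arXiv:1901.02923.

\bibitem[Radner(1962)]{Radner1962}
Radner, R., 1962. Team decision problems. Annals of Mathematical Statistics 33, 857--881.

\bibitem[Samet(1998)]{Samet1998}
Samet, D., 1998. Common priors and separation of convex sets. Games and Economic Behavior 24, 172--174.

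\bibitem[Sargent and Wallace(1975)]{Sargent1975}
Sargent, T.J., Wallace, N., 1975. ``Rational'' expectations, the optimal monetary instrument, and the optimal money supply rule. Journal of Political Economy 83, 241--254.

\bibitem[Satchidanandan et~al.(2022)]{Satchidanandan2022}
Satchidanandan, B., Roozbehani, M., Dahleh, M.A., 2022. A two-stage mechanism for demand response markets. arXiv:2205.12236.

\bibitem[Vuelvas et~al.(2018)]{Vuelvas2018}
Vuelvas, J., Ruiz, F., Gruosso, G., 2018. Limiting gaming opportunities on incentive-based demand response programs. Applied Energy 225, 668--681.

\end{thebibliography}

\end{document}
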